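# Depth Equals Entropy: Universality Alone Proves Optimality of Formal Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We regard a deep network as a word in a finite set of smooth hidden layers, which need not be invertible, and ask how long the word $g$ must be to solve $\psi\circ g=f$ within $\varepsilon$ in $L^2$. We prove that if the layers are universal in the $C^4$ sense, or merely pass a finite test, then the depth required for $C^s$ functions of $d$ variables is $\Theta(\varepsilon^{-d/s})$. This is the metric entropy of the class, with no logarithmic loss. The result applies to frozen residual blocks with almost any weights and any sufficiently small step size.

## 1. Introduction

A basic aim of deep learning theory is to understand what composition achieves, independently of how the layers are implemented. Sonoda et al. (2023) pose this as a functional equation. With hidden layers $g$, an output layer $\psi$ and the Koopman operator $K_g[\psi]=\psi\circ g$, its simplest form is
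$$K_g[\psi]=f. \tag{1}$$
They set (1) aside and solve its linearization $\int_G\gamma(g)K_g[\psi]\,dg=f$, assuming that the layers form a locally compact group $G$ (see also Sonoda et al., 2025a). That solution requires no handcrafted feature maps. However, it is an infinite parallel mixture, it carries no information about depth, and it leaves open the more realistic case of semigroups.

When the layers may be designed, the cost of (1) is well understood. A ball of $C^s$ functions in $d$ variables has metric entropy of order $\varepsilon^{-d/s}$ (Kolmogorov and Tikhomirov, 1959). Sawtooth functions and bit extraction yield networks that meet the corresponding lower bounds exactly or up to logarithms (Bartlett et al., 1998; Yarotsky, 2018; Elbrächter et al., 2021; Siegel, 2023; Nagler, 2026). These constructions rest on exact identities satisfied by specially chosen weights.

When the layers are given, much less is known. Cai (2024) constructs a finite set of layers whose compositions are universal, without a rate. Cuchiero et al. (2020) prove that five random vector fields with freely chosen controls interpolate generic finite data. Sonoda et al. (2025b) bound the estimation error for abstract layers, but obtain the approximation error example by example. The closest general principle is the Solovay–Kitaev theorem for matrix groups (Dawson and Nielsen, 2006; Kuperberg, 2023), whose inverse-free form is due to Bouland and Giurgică-Tiron (2021). It says that every universal gate set is efficient, but the length it gives is a power of the entropy.

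In this study, we solve (1) at the optimal depth, up to a constant factor, for *every* smoothly universal finite set of layers of width at least $\max(d,3)$. The solution is a single word. It uses no inverses and no adjustable real parameters, so only the order of the layers depends on $f$. To our knowledge, this is the first result that gives the exact order for arbitrary layers.

The difficulty is that an arbitrary set of layers performs an accurate operation only at an unbounded cost, whereas we can afford a bounded cost per bit. We therefore write almost all the bits with inaccurate layers. We choose these layers backwards from the output, so that all later errors are already known and can be compensated exactly.

## 2. Technical Backgrounds

We collect two kinds of facts. The *chain rule estimates* are used throughout, and *controllability* is needed only for the example of residual blocks.

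**Notation.** $B_R$ is the closed ball of radius $R$ about $0$ in $\mathbb R^n$, $B=B_1$ and $B'=B_{0.95}$. Juxtaposition of maps means composition. Put
$$\|F\|_{m,R}=\max_{0\le i\le m}\sup_{B_R}|D^iF|,\qquad \|F\|_m=\|F\|_{m,1},$$
$$E(F)=\|F-\mathrm{id}\|_4,\qquad N(F)=\max_{2\le i\le4}\sup_B|D^iF|.$$
We also use these quantities on slightly smaller balls when this is indicated. The 2-jet is $J_xF=(F(x),DF(x),D^2F(x))$, and $F^{[\rho]}(x)=F(\rho x)/\rho$ is $F$ seen at scale $\rho$. *Quadratic* means polynomial of degree at most two. The Hölder space $C^s$ uses derivatives up to order $\lceil s\rceil-1$.

We fix $\kappa=9/8$. Until Section 4.4, $C$ and $O(\cdot)$ depend only on $n$, while $C_S$ may also depend on the layers. For $k\ge2$, $\Lambda(k)$ denotes a bound of the form $\exp(C_S\log^2k)$, whose constant may change from line to line. Thus $\Lambda$ absorbs polynomial factors and polynomial changes of its argument.

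### 2.1. Chain Rule Estimates

We repeatedly use the identity
$$UQV-UPV=\Gamma\cdot(Z\circ V),\qquad Z=Q-P,\quad \Gamma=\int_0^1DU\circ(P+uZ)\circ V\,du. \tag{2}$$

**Lemma 1.** *Let $F=F_1\cdots F_q$ with $\sum_iE(F_i)\le t$, where $t$ is small in terms of $n$. On $B_{1-Ct}$ the following hold.*

*(a) $E(F)\le Ct$ and $N(F)\le(1+Ct)\sum_iN(F_i)$.*

*(b) If one factor $F_i$ is replaced by $F_i+Z$ with $E(F_i+Z)\le t$, the new composite $F'$ satisfies $\|F'-F-Z\|_2\le Ct\|Z\|_3$.*

*(c) For every $m$, $\|F\|_m$ is bounded in terms of $n$, $m$ and $\sum_i\|F_i-\mathrm{id}\|_m$.*

*Proof.* Write $F_iG=G+(F_i-\mathrm{id})\circ G$. The chain rule gives
$$E(F_iG)\le E(G)+(1+CE(G))E(F_i),$$
$$N(F_iG)\le(1+CE(F_i))N(G)+(1+CE(G))N(F_i),$$
and (a) follows by induction. For (b), use (2) with $\|\Gamma-I\|_3\le Ct$ and $\|Z\circ V-Z\|_2\le Ct\|Z\|_3$. For (c), induct on $m$. Once the lower derivatives are bounded, the factor $F_i$ multiplies $1+\sup|D^mG|$ by at most $1+C'\|F_i-\mathrm{id}\|_m$, where $C'$ depends on those bounds. ∎

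The lemma holds equally for any starting radius in $[0.95,1]$.

**Lemma 2.** *Let $q\ge10$, and let $x_i=F_i(x_{i-1})$ be an orbit of length at most $q$. Suppose that on the ball of radius $2^{-q}$ about $x_{i-1}$ we have $|DF_i|,|D^2F_i|\le2^q$, and that $G_i$ is $2^{-q^3}$-close to $F_i$ in $C^1$ there. Then the composites of the $F_i$ and of the $G_i$ differ at $x_0$ by at most $2^{-q}$, in value and in derivative.*

*Proof.* By induction the two orbits stay within $q2^{q^2-q^3}$ of each other. Telescoping the product of the Jacobians bounds the difference of the derivatives by $2^{3q^2-q^3}$. ∎

### 2.2. Flows and Controllability

We write $e^{tv}$ for the local flow of a smooth vector field $v$, and use two classical facts.

*Euler's method.* If $G_\tau=\mathrm{id}+\tau v+o(\tau)$ in $C^4$ on compact sets, then $G_\tau^{\lfloor t/\tau\rfloor}\to e^{tv}$ in $C^4$ on compact subsets of the domain of $e^{tv}$. This includes the usual product formulas for the flows of $v+w$ and $[v,w]$.

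*Chow's theorem* (Montgomery, 2002, Chapter 2). Suppose that $V_1,V_2$ and their iterated brackets span the tangent space at a point $o$. Then there are indices $i_1,\dots,i_m$ such that $(t_1,\dots,t_m)\mapsto e^{t_1V_{i_1}}\cdots e^{t_mV_{i_m}}(o)$ maps every neighborhood of $0$ onto a neighborhood of $o$.

## 3. Formal Deep Network over a Semigroup

We first define the networks, and then the single assumption on their layers.

### 3.1. Words of Hidden Layers

**Definition 3.** Let $S$ be a finite set of $C^\infty$ maps $\mathbb R^n\to\mathbb R^n$, called *layers*. A *word* is a composite $g=g_1\cdots g_L$ with $g_i\in S$, and $|g|=L$ is its *depth*. The empty word is the identity. The network with hidden layers $g$ and output layer $\psi$ is $K_g[\psi]=\psi\circ g$.

Throughout, $n\ge\max(d,3)$. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$ and take $\Omega=B_{1/2}\cap\mathbb R^d$, with $d$-dimensional volume, as the data domain. For $d\ge3$ no extra coordinate is needed.

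### 3.2. A Finite Test for Universality

We call $S$ *universal* if every orientation-preserving diffeomorphism of $\mathbb R^n$ is a limit of words in $C^4$ on compact sets. We need only a small part of this property. Let $\delta=\delta(n)>0$ be the constant fixed in Section 4.1, and put
$$\mathcal P=\{\mathrm{id}+p:\ p\text{ is a polynomial map},\ \deg p\le3,\ \|p\|_{1,2}\le1/2\}.$$

**Definition 4.** $S$ *passes the test* if for every $h\in\mathcal P$ there is a word $w$ with $\|w-h\|_{4,2}<\delta$.

Since $\mathcal P$ is compact, finitely many words suffice. We fix such a collection and call its members *test words*. We write $w\approx h$ when $w$ is a test word within $\delta$ of $h$.

## 4. Main Results

Fix $s>0$, $A>0$ and $1\le p<\infty$. Let $\mathcal F$ be the set of maps $F:\mathbb R^d\to B_{1/2}$ with $\|F\|_{C^s}\le A$. Let $L(\varepsilon)$ be the least $L$ such that every $F\in\mathcal F$ admits a word $g$ with $|g|\le L$ and
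$$\mathrm{vol}\{x\in\Omega:|g(x)-F(x)|>\varepsilon\}\le\varepsilon^p .$$

**Theorem 5 (Optimal Depth).** *If $S$ passes the test, then there are constants $c,C>0$ such that, for all small $\varepsilon$,*
$$c\,\varepsilon^{-d/s}\le L(\varepsilon)\le C\varepsilon^{-d/s}.$$

That is, each layer stores a constant amount of information about the target, whatever the layers are. For equation (1) this gives the following.

**Corollary 6 (DNN Equation).** *Let $S$ pass the test. Let $\psi:\mathbb R^n\to\mathbb R$ be bounded, smooth and nonconstant on $B_{1/2}$. There is a nondegenerate compact interval $\mathcal I$ such that the following hold, uniformly over $f:\mathbb R^d\to\mathcal I$ in a bounded subset of $C^s$.*

*(a) $\min_{|g|\le L}\|K_g[\psi]-f\|_{L^p(\Omega)}=O(L^{-s/d})$.*

*(b) Let $f$ be the regression function of $m$ i.i.d. samples with bounded responses and a bounded design density on $\Omega$. Then least squares over $\{K_g[\psi]:|g|\le m^{d/(2s+d)}\}$ has mean squared error $O(m^{-2s/(2s+d)})$.*

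The rate in (b) is the minimax rate (Stone, 1982), without a logarithmic factor. The next theorem shows that the hypothesis is easily met.

**Theorem 7 (Layers That Pass the Test).**

*(a) A universal $S$ passes the test in every affine coordinate system.*

*(b) The test is stable under perturbations of the layers that are $C^4$-small on a sufficiently large ball.*

*(c) Let $\sigma:\mathbb R\to\mathbb R$ be real analytic and not affine. Put $v_i(x)=A_i\sigma(W_ix+b_i)+c_i$ for $i=1,2$, with $A_i,W_i\in\mathbb R^{n\times n}$ and $b_i,c_i\in\mathbb R^n$. For almost every choice of weights there are $\rho,\tau_0>0$ such that, for every $0<\tau<\tau_0$, the four residual blocks $\mathrm{id}\pm\tau v_1$, $\mathrm{id}\pm\tau v_2$ pass the test in the coordinate $x/\rho$.*

In case (a), Theorem 5 therefore holds on every bounded domain and for targets of any size. In case (c), the step size $\tau$ stays fixed as $\varepsilon\to0$.

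We prove Theorem 5 in Sections 4.1–4.4, and Theorem 7 in Section 4.5.

### 4.1. Steering a Jet without Inverses

Call $h$ a *target* if it is quadratic and $\|h-\mathrm{id}\|_{1,2}\le1/3$.

**Proposition 8.** *For every target $h$ and every $k\ge2$, there is a word $w$ with $|w|\le\Lambda(k)$, $\|w-h\|_4\le1$ and $|J_0(w-h)|\le2^{-k}$.*

We follow the multiscale pattern of Solovay–Kitaev algorithms, with small group elements replaced by *pairs* of nearby words. Rescaling to suppress nonlinearity is familiar from the study of pseudogroups (Loray and Rebelo, 2003).

Fix $1\gg\lambda\gg\mu\gg\beta\gg\delta>0$, each sufficiently small in terms of $n$ and the preceding constants.

**Tidying.** Fix $a\approx\mathrm{id}/\kappa$. Let $W,W'$ be words with $E(W),E(W')\le\sqrt\lambda$ on $B'$. Let $W_{\rm aff}$ be the first-order Taylor polynomial of $W$ at $0$, and take $b\approx\kappa W_{\rm aff}^{-1}$. We call $W'\mapsto bW'a$ the *tidying for $W$*. On all of $B$,
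$$N(bW'a)\le0.9N(W')+C\delta,\qquad E(bWa)\le0.9N(W)+C\delta. \tag{3}$$
Indeed, $a(B)\subset B_{0.9}$. For $i\ge2$, the term $Db\,D^iW'(Da,\dots,Da)$ is at most $\kappa^{1-i}(1+C\sqrt\lambda)N(W')$, and every other term of the chain rule is $O(\delta)$. Moreover, the 1-jet of $bWa$ at $0$ is within $C\delta$ of the identity. Since tidying restores the full ball, the small losses of radius in Lemma 1 never accumulate.

**Switches.** A pair of words $(P,Q)$, with $Z=Q-P$, is a *$t$-switch of size* $\tau=|Z(0)|$ if $0<\tau\le\beta$ and, on $B$,
$$E(P)\le t,\qquad N(Q)\le t,\qquad |D^iZ|\le t\tau\quad(i=1,2,3).$$
Apply the tidying for $P$ to both words. By (2), the new difference is $\Gamma\cdot(Z\circ a)$, where $\Gamma$ is within $C\delta$ in $C^3$ of a constant matrix $\kappa(I+O(t))$. Hence, for $t\le C\lambda$:

(∗) Tidying turns a $t$-switch on $B'$ of size $\tau\le\beta/2$ into a $(0.9t+C\delta)$-switch on $B$ of size in $[1.1\tau,1.2\tau]$.

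**Lemma 9.** *Suppose there is a $\beta$-switch of size $\tau$ whose words have depth at most $m$. Then every target $h$ admits a word $w$ with*
$$|w|\le C_Sm\log^2(1/\tau),\qquad\|w-h\|_4\le\lambda,\qquad|J_0(w-h)|\le\tau^{1/2}.$$

*Proof. Step 1: all directions.* Let $(P,Q)$ be any $\beta$-switch, with $Z(0)=\tau'e$ and $|e|=1$. Let $\mathcal Y$ be a finite $\lambda^2$-net in the $\|\cdot\|_2$-unit ball of quadratic maps. For $Y\in\mathcal Y$, choose a cubic map $X$ with $\partial_eX=Y$ and $\|X\|_4\le C$, and take $R\approx\mathrm{id}+\mu X$. By (2), in $C^3$,
$$PRQ-PRP=\tau'(e+\mu Y)+O(\beta\tau'),\qquad QRP-PRP=\tau'e+O(\beta\tau').$$
So $PRQ-QRP=\mu\tau'Y+O(\beta\tau')$, and both $PRQ$ and $QRP$ have $E\le C\mu$.

Let $\Pi$ be the composite of the words $QRP$ over all $Y\in\mathcal Y$. Let $\Pi_Y$ be the same composite with the factor for $Y$ replaced by $PRQ$. By Lemma 1 and the choice of $\mu$ and $\beta$,
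$$E(\Pi),E(\Pi_Y)\le C\lambda^2,\qquad\|\Pi_Y-\Pi-\mu\tau'Y\|_2\le C\lambda^2\mu\tau'\qquad\text{on }B_{0.99}. \tag{4}$$

*Step 2: a baseline.* Let $q$ be the largest integer with $\tau\le\beta\lambda^q$. By (∗), for $0\le j\le q$ there is a $\beta$-switch of size $\tau_j\in[\beta\lambda^j/2,\beta\lambda^j]$ and depth at most $m+C_S\log(1/\tau)$. Let $\Pi_j,\Pi_{j,Y}$ be its words from Step 1. Put
$$W_q=\mathrm{id},\qquad W_j=b_j\Pi_jW_{j+1}a,$$
where $b_j$ gives the tidying for $\Pi_jW_{j+1}$. Lemma 1(a) and (3) give $E(W_j)\le0.95E(W_{j+1})+C\lambda^2$. Hence $E(W_j)\le C\lambda^2$ for all $j$.

*Step 3: choosing the directions.* Let $w_0$ be a test word for the quadratic Taylor polynomial of $hW_0^{-1}$ at $W_0(0)$. Put $x_j=a^j(0)$ and $\sigma_j=\mu\beta\lambda^j$. We construct germs $F_j$ at $x_j$ such that
$$|J_{x_j}(F_j-W_j)|\le\lambda^{1/2}\sigma_j. \tag{5}$$
All the maps with which we compose below, and their inverses, are bounded in $C^3$. Composition with them is therefore $C$-Lipschitz on the 2-jets concerned.

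The germ $F_0=w_0^{-1}h$ satisfies (5), since its error is $O(\delta)$. Given $F_j$, the germ $G_j=b_j^{-1}F_ja^{-1}$ has its 2-jet at $x_{j+1}$ within $C\lambda^{1/2}\sigma_j$ of that of $\Pi_jW_{j+1}$. The difference equals $J_{x_{j+1}}(\mu\tau_jY\circ W_{j+1})$ for a quadratic $Y$ with $\|Y\|_2\le1$. Let $Y_j\in\mathcal Y$ be nearest to $Y$, and put $F_{j+1}=\Pi_{j,Y_j}^{-1}G_j$. By (4),
$$|J_{x_{j+1}}(F_{j+1}-W_{j+1})|\le C\lambda^2\sigma_j\le\lambda^{1/2}\sigma_{j+1}.$$

*Step 4: the word.* Put $W'_q=\mathrm{id}$ and $W'_j=b_j\Pi_{j,Y_j}W'_{j+1}a$. The germs $F_j$ obey the same recursion. Descending induction gives
$$|J_{x_j}(W'_j-F_j)|\le\lambda^{-(q-j)/2}\sigma_q\le\sigma_j,\qquad N(W'_j)\le C\lambda^2,\qquad E(W'_j)\le C\lambda^2 .$$
The first bound is the Lipschitz property. The second follows from $N(W'_j)\le0.95N(W'_{j+1})+C\lambda^2$, which holds by (3). The third follows from the first two, (5) and Taylor's formula.

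Now $w=w_0W'_0$ satisfies $\|w-h\|_4\le C\lambda^2\le\lambda$. Since $\beta\lambda^{q+1}<\tau$, it also satisfies $|J_0(w-h)|\le C\mu\beta\lambda^{q/2}\le\tau^{1/2}$. The depth bound follows from $q\le\log(1/\tau)$. ∎

**Lemma 10.** *If $\tau\le2\sqrt\delta$ in Lemma 9, then there is a $\beta$-switch of size in $[\tau^2,\tau^{14/13}]$ and depth at most $C_Sm\log^3(1/\tau)$.*

*Proof.* Put $\eta=\tau^{1/2}$. Choose $r=\kappa^{-\ell}\in[\tau^{1/6},\kappa\tau^{1/6}]$, and put $\theta=r^{3/2}$. Apply Lemma 9 to the quadratic Taylor polynomial of $P^{-1}((1+\theta)x)$ at $0$. This gives a word $R$ such that $P_1=PR$ satisfies
$$J_0P_1=J_0((1+\theta)\mathrm{id})+O(\eta).$$
Put $Q_1=QR$ and $Z_1=Q_1-P_1$. Then $\|Z_1\|_3\le C\tau$ on $B'$, and $|Z_1(0)|\ge\tau/2$.

Let $P_2=Q_1P_1$ and $Q_2=P_1Q_1$. Comparing both with $P_1P_1$, we obtain
$$Z_2:=Q_2-P_2=\Gamma Z_1-Z_1\circ P_1,\qquad \Gamma=\int_0^1DP_1\circ(P_1+uZ_1)\,du .$$
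Here $\Gamma(0)=(1+\theta)I+O(\eta)$ and $D\Gamma(0)=O(\eta)$. Consequently
$$Z_2(0)=\theta Z_1(0)+O(\eta\tau),\qquad DZ_2(0)=O(\eta\tau),\qquad\|Z_2\|_{3,1/2}\le C\tau .$$
At scale $r$, the value $|Z_2^{[r]}(0)|$ is thus comparable to $r^{1/2}\tau$, while the derivatives of $Z_2^{[r]}$ of orders $1,2,3$ are $O(r\tau)$ on $B$. Also $E(P_2^{[r]}),E(Q_2^{[r]})\le Cr$.

It remains to realize the rescaling by words. Let $\hat a,\hat b$ be given by Lemma 9 for the targets $\mathrm{id}/\kappa$ and $\kappa\,\mathrm{id}$. The map $V=r^{-1}\hat a^\ell$ is the composite of the maps $\kappa\,\hat a^{[\kappa^{-i}]}$ for $0\le i<\ell$, and these have $E\le C(\lambda\kappa^{-i}+\eta\kappa^i)$. So $E(V)\le C\lambda$ on $B_{0.99}$. The same holds for $U=\hat b^\ell(r\,\cdot)$. By (2), the words
$$\hat b^\ell P_2\hat a^\ell=UP_2^{[r]}V,\qquad\hat b^\ell Q_2\hat a^\ell=UQ_2^{[r]}V$$
form a $C\lambda$-switch on $B'$ of size comparable to $\tau^{13/12}$.

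By (∗), $O(\log(1/\beta))$ tidyings make this a $\beta$-switch. They change its size by a factor bounded in terms of $\beta$. As $\delta\ll\beta$, the size lies in the stated interval. We have used $O(\ell)$ words from Lemma 9, which gives the depth bound. ∎

*Proof of Proposition 8.* The empty word and a test word for $\mathrm{id}+\sqrt\delta\,e_1$ form a $\beta$-switch of size at most $2\sqrt\delta$. Apply Lemma 10 until the size is at most $4^{-k}$. This takes $O(\log k)$ rounds, each of which multiplies the depth by at most $C_Sk^3$. Then apply Lemma 9. ∎

If $\|w-h\|_4\le1$ and $|J_0(w-h)|\le\rho^3$, then Taylor's formula gives
$$\|w^{[\rho]}-h^{[\rho]}\|_{1,R}\le C\rho^2R^3\qquad(1\le R\le1/\rho). \tag{6}$$

### 4.2. Compiling Programs

Let $H$ be the indicator function of $[0,\infty)$. A *program of size $k$* is a composite of at most $k$ instructions of the following kinds:

1. an affine map with nonnegative determinant and coefficients bounded by $2^k$;
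2. a product $x_3\leftarrow x_3\pm x_1x_2$;
3. a threshold $x_3\leftarrow x_3+H(x_1)$.

An input is *admissible* if all intermediate states have norm at most $2^k$ and all arguments of $H$ have modulus at least $2^{-k}$. By affine conjugation, products and thresholds may act on any distinct coordinates, with shifts and scalar factors. Setting a coordinate to zero is an instruction of the first kind.

**Proposition 11.** *There is $c_1=c_1(n)$ with the following property. Let $F$ be a program of size $k\ge2$, and let $\rho=\kappa^{-\ell}$ with $\ell\ge k^{c_1}$. Then there is a word $w$ with $|w|\le\Lambda(\ell)$ such that $w^{[\rho]}$ and $F$ differ by at most $2^{-k}$, in value and in derivative, at every admissible input.*

*Proof.* By Lemma 2, it suffices to approximate each instruction in $C^1$ within $2^{-q}$ near the states that occur, where $q$ is polynomial in $k$. We make a bounded number of such replacements, and each increases the size and $q$ polynomially.

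*Thresholds.* Products and linear maps give $z\leftarrow z+x^2$, because $x^2=x(x+y)-xy$. The sequence
$$z\leftarrow z+x^2,\quad y\leftarrow y+xz,\quad z\leftarrow z-x^2,\quad y\leftarrow y-xz$$
then adds $x^3$ to $y$ and restores $z$, as in Ben-Or and Cleve (1992). Put $\varphi(u)=(3u-u^3)/2$. For $\zeta>0$, the map
$$\Psi(x_1,x_2)=(\varphi(x_1)-\zeta x_2,\ x_1)$$
and its inverse are therefore programs without thresholds.

After rescaling, we may assume $2^{-q}\le|x_1|\le1$ and $|x_2|\le1$. The map $\varphi$ is odd and preserves $[0,1]$. It satisfies $\varphi(u)\ge\frac{11}8u$ on $[0,\frac12]$, $1-\varphi(u)\le\frac34(1-u)$ on $[\frac12,1]$, and $0\le\varphi'(u)\le3(1-u)$ on $[0,1]$. So for some $i=O(q)$, the iterate $\varphi^i$ is $2^{-q}$-close to the sign function in $C^1$ on our range.

By Lemma 2, the first coordinate of $\Psi^i$ is $2^{-q}$-close to $\varphi^i(x_1)$ in $C^1$ for some $\zeta=2^{-\mathrm{poly}(q)}$. Apply $\Psi^i$, add $(1+x_1)/2$ to $x_3$, and apply $\Psi^{-i}$. This approximates the threshold.

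*Affine maps.* After a perturbation of size $2^{-q}$, the determinant is positive and all singular values are at least $2^{-q}$. Use the singular value decomposition for the linear part, and conjugate a small translation by a dilation for the constant part. This writes the map as a product of $O(q)$ affine maps within $1/10$ of the identity in $\|\cdot\|_{1,2}$. Each factor is $h^{[\rho]}$ for a target $h$, so Proposition 8 and (6) apply.

*Products.* Let $\Delta$ multiply $x_3$ by $\rho/10$, and let $h(x)=x\pm x_1x_2e_3/10$. The instruction equals $\Delta^{-1}h^{[\rho]}\Delta$. Split $\Delta^{\pm1}$ into $O(\ell)$ scalings near the identity, and replace every factor by a rescaled word using (6).

Measure each intermediate state in the coordinates that undo the scaling accumulated so far. This multiplies each error by at most $10/\rho$. We obtain $O(\ell)$ maps, each within $C\rho R^3$ of the identity in $C^1(B_R)$, except for one that is equally close to the instruction. Here $R=2^{\mathrm{poly}(k)}$ bounds the states. The total error is at most $C\ell\rho R^C$, which is small enough when $c_1$ is large. ∎

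Programs can evaluate Boolean circuits if coordinates are used as stacks of binary digits, as in Moore (1990).

**Lemma 12.** *Consider a NAND circuit with at most $q$ gates, inputs and outputs. Suppose it reads the first $r$ binary digits of each coordinate of $x\in[0,1)^n$ and writes the digits of a point $\Phi(x)\in[0,1)^n$. Call $x$ readable if each coordinate has a zero among its digits in positions $r+1,\dots,r+q$. There is a program of size $Cq^2$ for which every readable $x$ is admissible and is mapped to $\Phi(x)$.*

*Proof.* The operations
$$x_j\leftarrow\tfrac12x_j+\tfrac12H(x_i-\tfrac12+\zeta),\qquad x_i\leftarrow2x_i-H(x_j-\tfrac12+\zeta)$$
move the top digit of stack $i$ to stack $j$, and the first operation alone copies it. We never remove an original digit beyond position $r$. Every tested number therefore has a zero in some position between $2$ and $Cq$. With $\zeta=2^{-Cq-1}$, all tests are correct and have margin at least $\zeta$.

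Move the $r$ leading digits of stacks $2,\dots,n$ to stack 1, and clear those stacks. Move all $nr$ digits to stack 2, and clear stack 1. Stacks 1 and 2 now form a tape, on which any position is reached in $O(q)$ moves.

To evaluate a gate, copy its two inputs to the empty stack 3, push $H(\frac58-x_3)$ onto the tape, and clear stack 3. At the end, copy the output digits to stack 3 in a suitable order, clear the tape, and move the digits to their coordinates. ∎

### 4.3. Writing a Table at Constant Cost per Bit

The next lemma uses test words only, so its cost is linear. Choosing maps along an exact backward orbit is the covering argument behind blenders (Bonatti and Díaz, 1996). Put $p_0=0$ and $p_1=e_1/2$.

**Lemma 13.** *Let $\rho=\kappa^{-\ell}$.*

*(a) There are words $u_\ell,u'_\ell$ of depth at most $C_S\ell$ such that $\phi_\ell=\rho^{-1}u_\ell$ and $\chi_\ell=u'_\ell(\rho\,\cdot)$ have $E\le C\delta$ on $B'$. For each $m$, these maps are bounded in $C^m(B')$ uniformly in $\ell$.*

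*(b) There is $c_0=c_0(n)>0$ with the following property. Let $T\ge1$ be an integer, and let $|z_\nu-p_\nu|\le c_0$ for $\nu=0,1$. Then there are a word $u$ with $|u|\le C_S(T+\ell)$, points $\tilde z_\nu=p_\nu+O(\delta)$ and matrices $M_\nu=I+O(\delta)$ such that $u^{[\rho]}(\tilde z_\nu)=z_\nu$ exactly, and*
$$Du^{[\rho]}(x)=2^{-\nu T}\big(M_\nu+O(T|x-\tilde z_\nu|)\big)\qquad\text{for }|x-\tilde z_\nu|\le c_0/T .$$

*Proof.* (a) Start from $y_0=0$ and $L_0=I$. Choose $a_i\approx(x\mapsto y_{i-1}+L_{i-1}x/\kappa)$, and put
$$y_i=a_i^{-1}(y_{i-1}),\qquad L_i=\kappa^{-1}Da_i(y_i)^{-1}L_{i-1},\qquad\Sigma_i(x)=y_i+\kappa^{i-\ell}L_ix .$$
At every step $y_i=O(\delta)$ and $L_i=I+O(\delta)$. These errors do not accumulate, because $a_i$ is chosen to cancel the previous ones.

The map $A_i=\Sigma_{i-1}^{-1}a_i\Sigma_i$ has the 1-jet of the identity at $0$, and $E(A_i)\le C\delta\kappa^{i-\ell}$. Since there are finitely many test words, $\|A_i-\mathrm{id}\|_m\le C_{S,m}\kappa^{i-\ell}$ for every $m$. For $u_\ell=a_1\cdots a_\ell$ we have $\phi_\ell=A_1\cdots A_\ell\Sigma_\ell^{-1}$, and Lemma 1 applies.

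For $u'_\ell=b_\ell\cdots b_1$, choose instead $b_i\approx(x\mapsto\kappa L_{i-1}^{-1}(x-y_{i-1}))$, with $y_i=b_i(y_{i-1})$ and $L_i=\kappa^{-1}Db_i(y_{i-1})L_{i-1}$. The maps $A_i=\Sigma_i^{-1}b_i\Sigma_{i-1}$ obey the same bounds, and $\chi_\ell=\Sigma_\ell A_\ell\cdots A_1$.

(b) Any two 1-jets at $p_0,p_1$ that are close enough to the identity are attained by one member of $\mathcal P$. To see this, interpolate the values and the $x_1$-derivatives by a cubic in $x_1$, and the other derivatives by terms $x_i\cdot(\text{affine in }x_1)$.

Fix a large integer $n_1=n_1(n)$, and put $\kappa_\nu=2^{\nu/n_1}$. We run the first recursion of (a) at both points simultaneously, for $n_1T$ steps, with $\kappa_\nu$ in place of $\kappa$. It starts from $y_0^\nu=\phi_\ell^{-1}(z_\nu)$ and $L_0^\nu=I$. The word $a_i$ is now a test word for a cubic whose 1-jet at $p_\nu$ is $(y^\nu_{i-1},L^\nu_{i-1}/\kappa_\nu)$.

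Again $y_i^\nu=p_\nu+O(\delta)$ and $L_i^\nu=I+O(\delta)$ for $i\ge1$. The normalized maps $A_i^\nu$ have the 1-jet of the identity at $0$ and second derivatives at most $C$. Their composite therefore has derivative $I+O(T|x|)$ as long as $T|x|$ is small. The word $u=u_\ell\,a_1\cdots a_{n_1T}\,u'_\ell$ has $u^{[\rho]}=\phi_\ell\,a_1\cdots a_{n_1T}\,\chi_\ell$, and the claim follows from (a). ∎

We now attach an arbitrary $T$-bit record to each of $M$ addresses, while preserving $k$ bits of the input.

**Proposition 14.** *Let $k$ be large, $M\le2^k$, $k\le T\le2^k$ and $\ell_2\ge\ell_1\ge(100k)^{c_1}$. Put $\rho_i=\kappa^{-\ell_i}$. For any $t_1,\dots,t_M\in[0,\frac12]$, there is a word $w$ with*
$$|w|\le C_SM\big(T+\Lambda(\ell_1)\big)+\Lambda(\ell_2)$$
*and the following property. If $|x-(j+y)e_1|\le2^{-k}$ with $j\in\{1,\dots,M\}$ and $y\in[0,\frac12]$, then $x'=\rho_2^{-1}w(\rho_1x)$ satisfies $|x'|\le2^{k+1}$ and*
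$$|x'_1-j-t_j-2^{-T}y|\le2^{1-T-k}. \tag{7}$$

The accuracy in (7) is far higher than that of the programs from which $w$ is built.

*Proof.* Put $\xi=2^{-10k}$ and $\pi(x)=x_1e_1$. Let $U_j(r)$ be the closed $r$-neighborhood of the segment $[j,j+\frac12]e_1$.

The word ends with $\hat a^{\ell_2-\ell_1}$, where $\hat a$ is given by Proposition 8 for $\mathrm{id}/\kappa$ with accuracy $\rho_2^3$. The map $\Xi(x)=\rho_2^{-1}\hat a^{\ell_2-\ell_1}(\rho_1x)$ is the composite of the maps $\kappa\,\hat a^{[\kappa^{-i}]}$ for $\ell_1\le i<\ell_2$. By (6), it is $\xi$-close to the identity in $C^1(B_{2^{k+1}})$.

Before it come $M$ rounds $\Theta_1,\dots,\Theta_M$, which are words seen at scale $\rho_1$. They will satisfy
$$\Theta_j=\pi+O(2^{-7k})\quad\text{in }C^1(U_i(1/8))\text{ for all }i\ne j. \tag{8}$$
We construct them in the order $j=M,\dots,1$, each in the form $\Theta_j=\bar G_j\,u^{[\rho_1]}\bar F_j$. Here a bar denotes a program of size $100k$ compiled at scale $\rho_1$ by Proposition 11.

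*The last factor.* Let
$$G_j(x)=\Big[\frac{x_1}{\xi}+\Big(j-\frac1{2\xi}\Big)H\big(x_1-\tfrac14\big)\Big]e_1 .$$
For $|x|\le2^{k+1}$ we have $G_j(\xi x)=\pi(x)$ and $G_j(p_1+\xi x)=je_1+\pi(x)$. Let $\gamma(x)$ be the first coordinate of $\Xi\,\Theta_M\cdots\Theta_{j+1}\bar G_j(p_1+\xi x)$. This function is already determined. By (8) for the later rounds,
$$\gamma(x)=j+x_1+O(2^{-6k})\quad\text{in }C^1(U_0(1/16)). \tag{9}$$
By the intermediate value theorem, there is $t^*=t_j+O(2^{-6k})$ with $\gamma(t^*e_1)=j+t_j$ *exactly*.

*The middle factor.* Take $u$ from Lemma 13(b) with $z_0=0$ and $z_1=p_1+\xi t^*e_1$.

*The first factor.* Let
$$F_j(x)=\begin{cases}\tilde z_1+\xi(x_1-j)M_1^{-1}e_1,&j-\frac14\le x_1<j+\frac34,\\[2pt] \tilde z_0+\xi x_1M_0^{-1}e_1,&\text{otherwise.}\end{cases}$$
This is a program. It clears $x_2,\dots,x_n$, writes the indicator of the first case into $x_2$, and sets $x_3=\pm x_1x_2$. It then applies an affine map, and the sign is chosen to make the determinant nonnegative. All points of the sets $U_i(1/8)$ are admissible.

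*Verification.* Let $x\in U_i(1/8)$ with $i\ne j$. Then $\bar F_j(x)$ is within $CM\xi$ of $\tilde z_0$. Lemma 13(b) gives $u^{[\rho_1]}\bar F_j=\xi(\pi+O(M^2T\xi))$ in $C^1$ there. Since $M^2T\xi\le2^{-7k}$, this proves (8).

For $x\in U_j(1/8)$, the same lemma gives
$$u^{[\rho_1]}\bar F_j(x)=p_1+\xi\Big[t^*e_1+2^{-T}\big((x_1-j)e_1+O(2^{-7k})\big)\Big].$$
By the choice of $t^*$ and the derivative bound in (9), the final first coordinate is
$$j+t_j+2^{-T}\big(x_1-j+O(2^{-6k})\big).$$
By (8), the rounds before $\Theta_j$ change $x_1$ only by $O(2^{-6k})$, and the final point lies in $U_j(1/8)$. This proves (7). Each round has depth at most $C_S(T+\Lambda(\ell_1))$. ∎

### 4.4. Proof of the Optimal Depth

We split the description of the target into blocks and share one decoder among them, following an idea of Lupanov (1958) for Boolean circuits. From now on, constants may depend on $S,n,d,s,p$ and $A$.

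*Proof of Theorem 5. Parameters.* Put
$$l_1=\lceil s^{-1}\log_2(1/\varepsilon)\rceil,\qquad l_0=l_1-\lceil l_1^{1/3}\rceil,\qquad M=2^{dl_0},\qquad T=C_02^{d(l_1-l_0)},$$
where $C_0$ is a large integer. Let $r=\lceil s\rceil l_1$, and let $k$ be a large constant multiple of $l_1$. In particular $k\ge dr+5$. We choose $\ell_1$ polynomial in $k$ and $\ell_2$ polynomial in $T$, large enough for Proposition 14 and for the two programs below.

*Change of coordinates.* For $x\in\Omega$, let $z(x)\in[0,1)^d$ consist of the first $d$ coordinates of $\phi_{\ell_1}(x)$, rescaled from $[-1,1]$ to $[0,1]$. Using Lemma 13(a) and a cutoff outside $B_{3/4}$, extend $z$ and $\chi_{\ell_2}$ to diffeomorphisms of $\mathbb R^d$ and $\mathbb R^n$. The derivatives of these extensions and of their inverses are bounded independently of $\varepsilon$. Hence
$$\tilde F=\chi_{\ell_2}^{-1}\circ F\circ z^{-1}$$
satisfies $\|\tilde F\|_{C^s}\le C$ and $|\tilde F|\le0.6$.

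*The code.* To each dyadic cube $Q$ of level $l\in[l_0,l_1]$ we assign a polynomial $P_Q$ of degree less than $s$, with $|\tilde F-P_Q|\le C2^{-ls}$ on $Q$. Take a Taylor polynomial of $\tilde F$ on $Q$ and subtract the polynomial of the parent cube, which is taken to be zero at level $l_0$. In coordinates that identify $Q$ with the unit cube, round the coefficients of this difference to multiples of $2^{-\lceil ls\rceil}$. Adding the parent polynomial back gives $P_Q$.

For $l>l_0$ the difference is $O(2^{-ls})$ on $Q$, so its rounded coefficients take $O(1)$ bits. For $l=l_0$ they take $O(l_1)$ bits. The data of the $j$-th cube of level $l_0$ and of all its descendants therefore fit into $T-1$ bits. We store them as a multiple $t_j\in[0,\frac12)$ of $2^{-T}$.

*The word.* The word $g$ applies the following five stages in order.

1. Apply $u_{\ell_1}$. At scale $\rho_1$ the state is $\phi_{\ell_1}(x)$.

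2. Form $z(x)$ and read its truncation $z'$ to $r$ digits per coordinate. Output $(j+y)e_1$, where $j$ indexes the level-$l_0$ cube containing $z'$, and $y\in[0,\frac12)$ is the multiple of $2^{-dr-1}$ that lists the digits of $z'$. By Lemma 12 this is a program of size polynomial in $k$, which we compile at scale $\rho_1$. Taking $q\ge k$ in that lemma, the error is at most $2^{-k}$ outside a set of inputs of volume $C2^{-k}$.

3. Apply the word of Proposition 14.

4. Clear $x_2,\dots,x_n$, add $2^{-T-dr-3}$ to $x_1$, and divide by $2^{k+1}$. By (7), the binary expansion of the result consists of the digits of $j$, $t_j$ and $y$, followed by a zero. So the state is readable. A circuit of size polynomial in $T$ selects the coefficients belonging to the cubes that contain $z'$, and evaluates $P_Q(z')$ to $k$ digits, where $Q\ni z'$ has level $l_1$. We output this value by Lemma 12 and an affine map, and compile the program at scale $\rho_2$.

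5. Apply $u'_{\ell_2}$, which acts on the rescaled state as $\chi_{\ell_2}$.

We have $|P_Q(z')-\tilde F(z(x))|\le C2^{-l_1s}+C2^{-r\min(s,1)}\le C\varepsilon$. Hence $|g(x)-F(x)|\le C\varepsilon$ outside a set of volume $C2^{-k}\le\varepsilon^p$.

*The depth.* In total,
$$|g|\le CM\big(T+\Lambda(k)\big)+\Lambda(T).$$
Since $\log T\asymp k^{1/3}$, we have $\Lambda(k)\le T$ and $\Lambda(T)=\exp(O(k^{2/3}))\le M$ for small $\varepsilon$. Thus $|g|\le CMT\le C\varepsilon^{-d/s}$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the upper bound.

*The lower bound.* Place $m\asymp\varepsilon^{-d/s}$ disjoint cubes of side $C\varepsilon^{1/s}$ in $\Omega$. On each, take a rescaled smooth bump that equals $3\varepsilon e_1$ on a fixed fraction of the cube. For large $C$, every sum of these bumps belongs to $\mathcal F$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{m/8}$ such sums, any two of which differ on at least $m/8$ cubes. Any two therefore differ by $3\varepsilon$ on a set whose volume is bounded below. For small $\varepsilon$, no word can serve two of them. Hence $(\#S+1)^{L(\varepsilon)}\ge2^{m/8}$. ∎

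*Proof of Corollary 6.* The function $\psi$ has a regular point in the interior of $B_{1/2}$. So there are an interval $\mathcal I$ and a smooth curve $\alpha:\mathcal I\to B_{1/2}$ with $\psi(\alpha(t))=t$. Apply Theorem 5 to $F=\alpha\circ f$. The error $|\psi\circ g-f|$ is $O(\varepsilon)$ outside a set of volume $\varepsilon^p$, and is bounded on that set. This proves (a).

For a finite class $\mathcal G$ of bounded functions and bounded responses, least squares has mean squared error at most
$$2\min_{h\in\mathcal G}\|h-f\|^2+C(1+\log\#\mathcal G)/m,$$
where the norm is that of $L^2$ of the design (Györfi et al., 2002, Theorem 7.1). For words of depth at most $L$, this is $O(L^{-2s/d}+L/m)$, which proves (b). ∎

### 4.5. Proof for Universal and Random Layers

*Proof of Theorem 7.* (a) For $\mathrm{id}+p\in\mathcal P$, the restriction of $p$ to $B_2$ extends to a smooth contraction of $\mathbb R^n$. So $\mathrm{id}+p$ agrees on $B_2$ with an orientation-preserving diffeomorphism. Universality does not depend on the affine coordinates.

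(b) By compactness, the finitely many test words approximate $\mathcal P$ within some $\delta'<\delta$. They depend continuously on the layers in $C^4$.

(c) *Step 1: a rank condition.* We claim that for almost all weights, the 2-jets at $0$ of the Lie algebra generated by $v_1,v_2$ span all 2-jets of vector fields. As in Cuchiero et al. (2020), this amounts to the nonvanishing of a determinant that is analytic in the weights. It therefore suffices to check it for one pair that is a $C^\infty$ limit of pairs of the given form.

First and second difference quotients of $\sigma$ show that
$$v_1=\sum_i\alpha_ix_i\partial_i,\qquad v_2=\Big(1+\sum_ix_i\Big)^2\sum_i\partial_i$$
is such a limit. Take the $\alpha_i$ rationally independent. The Lie algebra contains the component of $v_2$ in each eigenspace of $\mathrm{ad}\,v_1$. In particular it contains $\partial_i$ and $x_j^2\partial_i$ for $i\ne j$, and hence $\mathfrak{sl}_n$.

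The divergence-free homogeneous quadratic fields form an irreducible $\mathfrak{sl}_n$-module, so the algebra contains all divergence-free quadratic fields. The divergences of its quadratic fields form a space of affine functions that is invariant under the $\partial_i$ and $\mathfrak{sl}_n$. This space contains the nonconstant function $\operatorname{div}v_2$, so it contains all affine functions. Thus the algebra contains every quadratic field, which proves the claim.

*Step 2: flows at small scales.* Fix weights that satisfy the rank condition. Apply Chow's theorem to the induced fields on the manifold of 2-jets at $0$ of local diffeomorphisms. We obtain a family of composites of flows of $\pm v_1,\pm v_2$ that is bounded in $C^\infty$ near $0$, and whose 2-jets cover a neighborhood of the identity.

Call a smooth map on an open set *reachable* if, on each compact subset, its $C^4$ distance from the set of rescaled composites $\Phi^{[\rho]}$ of these flows tends to $0$ as $\rho\to0$. Reachable maps are closed under composition and limits.

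Let $v$ be a quadratic field with small coefficients. Some $\Phi$ in the family has the 2-jet of $x+\rho^2v(x/\rho)$, and then $\Phi^{[\rho]}=\mathrm{id}+\rho v+O(\rho^2)$. By Euler's method the flow of $v$ is reachable. So are the flows of all fields in the Lie algebra generated by the quadratic fields.

This algebra contains every polynomial field. Indeed, powers of linear forms span the polynomials, and for any two orthonormal coordinates $x,y$,
$$[x^m\partial_y,xy\partial_y]=x^{m+1}\partial_y,\qquad[x^m\partial_y,y^2\partial_y]=2x^my\partial_y,$$
$$[x^m\partial_y,y\partial_x]=x^m\partial_x-mx^{m-1}y\partial_y .$$
For $\mathrm{id}+p\in\mathcal P$, the maps $\mathrm{id}+tp$ with $0\le t\le1$ form an isotopy of embeddings of a neighborhood of $B_2$. Approximating its velocity field by polynomial fields that are piecewise constant in time, we see that $\mathrm{id}+p$ is reachable.

*Step 3: a fixed step size.* Take a finite $\delta/3$-net of $\mathcal P$. Fix $\rho$ and finitely many composites of flows whose rescalings approximate this net within $\delta/3$. Replace each flow by iterates of $\mathrm{id}\pm\tau v_i$. By Euler's method, the additional error is less than $\delta/3$ for all small $\tau$. ∎

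## 5. Discussion

We solved the equation $K_g[\psi]=f$ approximately over an arbitrary semigroup of smooth layers that passes a finite test, at a depth proportional to the metric entropy of the targets. The optimal approximation rate and the minimax estimation rate are thus consequences of universality. They do not depend on a designed activation function or on exactly tuned weights. Invertibility and an invariant measure are not needed either.

The result has limits. The error is measured in $L^p$ with $p<\infty$, or outside a small set, because inputs very near a digit boundary are not controlled. We do not prove the corresponding statement in the uniform norm. The hypothesis involves four derivatives, so it excludes ReLU layers, and we do not know whether universality in $C^0$ suffices for smooth layers. The constants are very large. Finally, Corollary 6 concerns a global minimizer of the empirical risk, and we make no claim that a local search finds it.
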